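\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.4cm]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\drm}{\mathrm{d}}
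\newcommand{\one}{\mathbf{1}}
\newcommand{\JA}{J_{\mathrm{A}}}
\newcommand{\JP}{J_{\mathrm{P}}}
\newcommand{\VP}{V_{\mathrm{P}}}
\newcommand{\Vcv}{V^{\circ}_{\mathrm{P}}}
\newcommand{\Vpsi}{\overline{V}^{\psi}_{\mathrm{P}}}
\newcommand{\RA}{R_{\mathrm{A}}}

\title{A direct proof of the optimality of $\psi$-contracts for volatility control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a simpler proof of the main theorem of Chiusolo, Hubert, Possama\"i, and Touzi (2026) \cite{CHPT} on principal--agent problems with drift and volatility control. That theorem says that the principal may restrict herself to contracts generated by a suitable function $\psi$, and that she then does as well as if she could dictate the volatility. Its two parts were derived from the theories of second-order and of classical backward stochastic differential equations. We obtain both from one argument which uses neither theory: the contract is represented under the agent's optimal response alone, and its sensitivity to the output is switched off at a time which this response never triggers. We work in the model of \cite{CHPT}, with bounded dynamics, controls adapted to the output and uniform $\LL^p$-bounds, and take the action and parameter spaces to be Suslin so that measurable selection applies. The Borel function $\psi$ need only be Lipschitz in the agent's utility, continuous in its parameter, and have the constrained Hamiltonian as its minimum. Weak uniqueness is not required.
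\end{abstract}

\section{Introduction}\label{sec:intro}

In a principal--agent problem with moral hazard, a principal (she) pays an agent (he) to manage an output $X$. She sees the output but not the effort, so the payment $\xi$ must be a function of the path of $X$, chosen with the agent's reaction in mind. The continuous-time theory goes back to Holmstr\"om and Milgrom (1987) \cite{HM}. Its central tool is due to Sannikov (2008) \cite{San}: writing $\xi$ in terms of the agent's continuation utility turns the search for a contract into a control problem. Cvitani\'c, Possama\"i, and Touzi (2018) \cite{CPT} carried this over to volatility control by means of second-order backward stochastic differential equations (2BSDEs). Chiusolo and Hubert (2024) \cite{CH} then found a route through classical BSDEs, valid under weak uniqueness, by way of a \textit{contractible-volatility} problem in which the principal prescribes the quadratic variation of $X$. They also observed that the contracts of \cite{CPT} may be sub-optimal unless a duality assumption holds.

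\medskip
Recently, Chiusolo, Hubert, Possama\"i, and Touzi (2026) \cite{CHPT} removed that assumption by introducing contracts parametrised by a function $\psi$. Their main result, \cite[Theorem 3.7]{CHPT}, compares the principal's value $\Vpsi$ over these contracts with her original value $\VP$ and her contractible-volatility value $\Vcv$. It has two parts, with different hypotheses and different proofs. The first imports the 2BSDE description of the agent's problem from \cite{CPT}, and with it the well-posedness theory of Possama\"i, Tan, and Zhou (2018) \cite{PTZ}. The second imports the BSDE solution of the contractible-volatility problem from \cite{CH}. In both, the integral against $X$ is defined through the aggregation theorem of Nutz (2012) \cite{Nutz}, under the continuum hypothesis.

\medskip
We show here that none of these inputs is needed. The principal evaluates a contract under one law only, the agent's optimal response $\P^\star$, and it is enough to reproduce the contract under that law. More precisely, the proof is made of the following three steps.

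\medskip
$(i)$ \textbf{Optimality yields the representation.} The agent can reweight $\P^\star$ by a density orthogonal to the stochastic integrals, and he can change the drift while keeping the volatility. As the first deviation is not profitable, his payoff is a constant plus a stochastic integral. As the second is not, his effort maximises the Hamiltonian (Proposition \ref{prop:rep}).

\medskip
$(ii)$ \textbf{Stopping yields admissibility.} The resulting integrand $Z$ is known only under $\P^\star$, whereas it must be integrable uniformly over all responses. We set it to zero once the accumulated payment exceeds a bound which is never exceeded under $\P^\star$ (Proposition \ref{prop:stop}).

\medskip
$(iii)$ \textbf{Only the minimum of $\psi$ matters.} The remaining parameter of the contract is chosen to minimise $\psi$. This gives $\Vpsi=\VP=\Vcv$ without weak uniqueness, and without the conditions that distinguish the two parts of the original theorem (Theorem \ref{thm:main}).

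\medskip
The ingredients have classical origins. The separation argument in $(i)$ is that of Jacod and Yor (1977) \cite{JY}, and its conclusion parallels the characterisation of attainable claims by Jacka (1992) \cite{Jacka} and Ansel and Stricker (1994) \cite{AS}. The change of drift is the martingale optimality argument of Davis and Varaiya (1973) \cite{DV}, as used in \cite{San}. Contracts were represented under the optimal response alone by Hu, Ren, and Touzi (2019) \cite{HRT} for drift control, and by Ekren and Nadtochiy \cite{EN} in discrete time, where the representation is also repaired on a null set. Step $(ii)$ combines a simple relative of the maximal inequality of Soner, Touzi, and Zhang (2011) \cite{STZ}, the fast approximations of Bichteler (1981) \cite{Bic} and Karandikar (1995) \cite{Kar}, and the It\^o estimate of Briand, Delyon, Hu, Pardoux, and Stoica (2003) \cite{BDHPS}. The idea behind $(iii)$, that a wrong volatility need not be strictly penalised, appears for one choice of $\psi$ in \cite[Remarks 3.4 and 3.8]{CHPT}. We invoke no result from these works. Apart from textbook stochastic calculus and the Hahn--Banach theorem, we use only measurable selection under a single measure, and the conditioning and pasting of martingale problems.

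\medskip
Section \ref{sec:model} sets out the model and the result of \cite{CHPT}. Section \ref{sec:main} states and proves our version, and Section \ref{sec:examples} specialises it. Appendix \ref{sec:app} contains a verification needed only when the agent is confined to controls with a unique weak solution.

\medskip
{\footnotesize\textbf{Notations.} Fix $T>0$ and let $\T$ be the set of rationals in $[0,T)$. On $\Omega\coloneqq\mathcal{C}([0,T],\R^d)$, $X$ is the canonical process and $(\Fc_t)_{t\in[0,T]}$ its raw filtration. For this filtration, a process is predictable if and only if it is Borel and adapted. A process is \textit{elementary} if it is a finite sum of terms $h\one_{(s,t]}$ with $h$ bounded and $\Fc_s$-measurable. Under a given law $\P$, stochastic calculus takes place in the augmented filtration, and continuous adapted processes are identified with their raw predictable versions. We write $\P_{r,\omega}$ for a regular conditional law of $\P$ given $\Fc_r$. The dependence of coefficients on the stopped path of $X$ is usually suppressed.\par}

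\section{Model and previous results}\label{sec:model}

\subsection{General framework}\label{ss:model}

The model is that of \cite[Section 2]{CHPT}. Actions lie in a Suslin space $B$, for instance a Borel subset of a Polish space. We are given Borel, non-anticipative maps $\lambda$, $\sigma$, $k$, $c$ on $[0,T]\times\Omega\times B$, with values in $\R^n$, $\R^{d\times n}$, $\R$, $\R$. The first three are bounded, and $\kappa$ denotes a bound for $|\lambda|$ and $|k|$. Put $\mu\coloneqq\sigma\lambda$ and $a\coloneqq\sigma\sigma^\top$. A \textit{control} is a $B$-valued predictable process $\beta$. A law $\P$ on $\Omega$ \textit{solves} $\beta$ if, under $\P$, $X_0$ equals a given point $x_0$ and
\[
M^\beta\coloneqq X-X_0-\int_0^\cdot\mu_s(\beta_s)\drm s\quad\text{is a martingale with bracket}\quad\int_0^\cdot a_s(\beta_s)\drm s.
\]
In other words, $\P$ is a weak solution of $\drm X_t=\sigma_t(\beta_t)(\lambda_t(\beta_t)\drm t+\drm W_t)$. The set $\Pc$ of the agent's \textit{responses} is either
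\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item\label{P1} the set of all pairs $(\P,\beta)$ such that $\P$ solves $\beta$; or
\item\label{P2} the set of all pairs $(\P,\beta)$ such that $\P$ is the only law solving $\beta$.
\end{enumerate}
Weak uniqueness may be understood as the restriction \ref{P2}, or as the assumption that the two sets coincide, and both readings are thus covered. The pathwise density of the quadratic variation of $X$ is a predictable process $\widehat\sigma^2$ of positive semi-definite matrices, with $\widehat\sigma^2=a(\beta)$, $\drm t\otimes\P$--a.e., for every $(\P,\beta)\in\Pc$. We set $|z|_t\coloneqq(z^\top\widehat\sigma_t^2z)^{1/2}$ and
\[
\|Z\|_{\HH^p}^p\coloneqq\sup_{(\P,\beta)\in\Pc}\E^\P\bigg[\Big(\int_0^T|Z_t|_t^2\drm t\Big)^{p/2}\bigg],\qquad
\|Y\|_{\DD^p}^p\coloneqq\sup_{(\P,\beta)\in\Pc}\E^\P\Big[\sup_{t\le T}|Y_t|^p\Big].
\]
The agent's utility $U$ is a Borel bijection of $\R$. The cost $c$, and every \textit{contract} $\xi$, that is a real random variable on $\Omega$, are required to satisfy
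\begin{equation}\label{eq:int}
\sup_{(\P,\beta)\in\Pc}\E^\P\bigg[|U(\xi)|^p+\int_0^T|c_t(\beta_t)|^p\drm t\bigg]<\infty,\quad\text{for some }p>1.
\end{equation}
The agent has a reservation utility $\RA\in\R$, and his criterion is
\[
\JA(\xi,\P,\beta)\coloneqq\E^\P\bigg[\Kc^\beta_TU(\xi)-\int_0^T\Kc_t^\beta c_t(\beta_t)\drm t\bigg],\qquad\Kc^\beta_t\coloneqq\exp\Big(-\int_0^tk_s(\beta_s)\drm s\Big).
\]
The principal's criterion $\JP(\xi,\P,\beta)$ is an expectation of the same kind, with her own utility, cost and discount rate. We only use that it does not change when $\xi$ is modified on a $\P$-null set. Her value is
\[
\VP\coloneqq\sup\Big\{\JP(\xi,\P,\beta):\xi\text{ a contract},\ (\P,\beta)\in\Pc,\ \JA(\xi,\P,\beta)=\sup_{\Pc}\JA(\xi,\cdot)\ge\RA\Big\}.
\]
The contractible-volatility value $\Vcv$ is defined by the same formula, except that the principal also chooses a predictable process $\Sigma$ of positive semi-definite matrices, and $\Pc$ is replaced in that formula by
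\[
\Pc^\circ(\Sigma)\coloneqq\big\{(\P,\beta)\in\Pc:a(\beta)=\Sigma,\ \drm t\otimes\P\text{--a.e.}\big\}.
\]

\subsection{Previous results}\label{ss:previous}

Let $\mathbf{\Sigma}_t(x)\coloneqq\{a_t(x,b):b\in B\}$. For $S\in\mathbf{\Sigma}_t(x)$, the constrained Hamiltonian is
\[
F_t(x,y,z,S)\coloneqq\sup_{\{b\,:\,a_t(x,b)=S\}}f_t(x,y,z,b),\qquad f_t(x,y,z,b)\coloneqq\mu_t(x,b)\cdot z-c_t(x,b)-k_t(x,b)y.
\]
Fix a Suslin space $E$. Let $\Oc$ be the set of real Borel functions $\psi_t(x,y,z,\gamma,S)$, with $\gamma\in E$ and $S$ positive semi-definite, which are Lipschitz in $y$ uniformly in the other variables. The following contracts were introduced in \cite{CHPT}.

\begin{definition}\label{def:V}
Let $\psi\in\Oc$ and $y_0\in\R$. A predictable $\R^d\times E$-valued pair $(Z,\Gamma)$ belongs to $\Vc^\psi(y_0)$ if there is one process $Y^\psi$ satisfying, under every response,
\begin{equation}\label{eq:Ypsi}
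Y^\psi_t=y_0-\int_0^t\psi_s\big(Y^\psi_s,Z_s,\Gamma_s,\widehat\sigma_s^2\big)\drm s+\int_0^tZ_s\cdot\drm X_s,\quad t\in[0,T],
\end{equation}
and if
\begin{enumerate}[label=$(\roman*)$,itemsep=0pt]
\item the norms $\|Z\|_{\HH^q}$, $\|Y^\psi\|_{\DD^q}$ and $\big\|\int_0^\cdot|\psi_s(0,Z_s,\Gamma_s,\widehat\sigma^2_s)|\drm s\big\|_{\DD^q}$ are finite for some $q>1;$
\item for some $(\P,\beta)\in\Pc$, we have $\psi(Y^\psi,Z,\Gamma,\widehat\sigma^2)=F(Y^\psi,Z,\widehat\sigma^2)=f(Y^\psi,Z,\beta)$, $\drm t\otimes\P$--a.e.
\end{enumerate}
The associated $\psi$-contract is $U^{-1}(Y^\psi_T)$.
\end{definition}

Let $\Vpsi$ be the supremum of $\JP$ over all $\psi$-contracts with $y_0\ge\RA$ and all optimal responses to them in $\Pc$. In \cite[Theorem 3.7]{CHPT}, the function $\psi\in\Oc$ is continuous, and satisfies $\inf_{S\in\mathbf{\Sigma}_t(x)}(\psi-F)=0$ as well as
\begin{equation}\label{eq:min}
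\min_{\gamma\in E}\psi_t(x,y,z,\gamma,S)=F_t(x,y,z,S),\quad\text{for all }(t,x,y,z)\text{ and }S\in\mathbf{\Sigma}_t(x).\tag{$\mathrm{C}^{\min}$}
\end{equation}
The theorem then asserts that
\begin{enumerate}[label=$(\alph*)$,itemsep=0pt]
\item $\Vpsi=\VP$, if in addition $\sup_{\gamma\in E}\psi=+\infty$;
\item $\Vpsi=\VP=\Vcv$, if in addition weak uniqueness holds, and $\psi$ composed with a minimiser $\gamma^\star$ in \eqref{eq:min} satisfies certain Lipschitz and growth bounds.
\end{enumerate}

\begin{remark}\label{rk:conventions}
We have made explicit some measurability conventions which are implicit in \cite{CHPT}.

\smallskip
$(i)$ No regularity of the sets $B$ and $E$ is specified there, but the proofs select measurably in them. Suslin spaces and jointly Borel coefficients are the standard setting for this. See also Remark \ref{rk:selector}.

\smallskip
$(ii)$ In \cite{CHPT}, a process $Y^\psi$ common to all responses is supplied by \cite{Nutz}, and is in general measurable only for the completion under each of them. Contracts, including $\psi$-contracts, may be taken throughout to be measurable in this weaker sense, or throughout to be Borel. Our proof covers both conventions, and the contracts that it constructs are Borel.
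\end{remark}

\section{Optimality of \texorpdfstring{$\psi$}{psi}-contracts}\label{sec:main}

\subsection{Main result}

The following statement contains both $(a)$ and $(b)$.

\begin{theorem}\label{thm:main}
In the framework of Section $\ref{sec:model}$, with $\Pc$ given by either {\rm\ref{P1}} or {\rm\ref{P2}}, let $\psi\in\Oc$ be continuous in $\gamma$ and satisfy \eqref{eq:min}. Then
\[
\Vpsi=\VP=\Vcv.
\]
More precisely, let $\xi$ be a contract, and suppose that $(\P^\star,\beta^\star)$ maximises $\JA(\xi,\cdot)$ over some $\Pc^\circ(\Sigma)$, with value $y_0$. Then there is $(Z,\Gamma)\in\Vc^\psi(y_0)$ whose $\psi$-contract equals $\xi$, $\P^\star${\rm--a.s.}, and admits $(\P^\star,\beta^\star)$ as an optimal response in the whole of $\Pc$.
\end{theorem}

\subsection{Preliminary tools}\label{ss:tools}

We fix $\psi$ as in the theorem and a dense sequence $(\gamma_i)_{i\ge1}$ in $E$. From now on, $F_t(y,z)$ stands for the Borel function $\inf_i\psi_t(y,z,\gamma_i,\widehat\sigma_t^2)$. By \eqref{eq:min}, it equals $F_t(X,y,z,\widehat\sigma^2_t)$ wherever $\widehat\sigma_t^2\in\mathbf{\Sigma}_t(X)$, hence almost everywhere under every response. At such points, and for $a_t(b)=\widehat\sigma^2_t$,
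\begin{equation}\label{eq:lip}
|\mu_t(b)\cdot z|\le\kappa|z|_t,\quad\text{so that}\quad|F_t(y,z)-F_t(y',z')|\le\kappa\big(|y-y'|+|z-z'|_t\big).
\end{equation}

Next, let $(\P,\beta)\in\Pc$ and let $\xi$ be a contract. Suppose that under $\P$ we have $U(\xi)=Y_T$, where $Y_0=y_0$, $\drm Y_t=-g_t\drm t+Z_t\cdot\drm X_t$, and $(\int_0^T|Z_t|_t^2\drm t)^{1/2}$ is integrable. Then $\int_0^\cdot\Kc^\beta Z\cdot\drm M^\beta$ is a martingale by the Burkholder--Davis--Gundy (BDG) inequality, and It\^o's formula for $\Kc^\beta Y$ gives
\begin{equation}\label{eq:ito}
\JA(\xi,\P,\beta)=y_0+\E^\P\bigg[\int_0^T\Kc^\beta_t\big(f_t(Y_t,Z_t,\beta_t)-g_t\big)\drm t\bigg].
\end{equation}

We use measurable selection in the following form, see Castaing and Valadier (1977) \cite[Theorem III.22]{CV}.
\begin{itemize}
\item[(S)] Let $(\mathsf{A},\mathcal{A},\nu)$ be a finite measure space, $\mathsf{S}$ a Suslin space, and $\Delta\in\mathcal{A}\otimes\mathcal{B}(\mathsf{S})$. There is an $\mathcal{A}$-measurable map $s:\mathsf{A}\to\mathsf{S}$ such that $(u,s(u))\in\Delta$ for $\nu$--a.e.\ $u$ at which the section of $\Delta$ is not empty.
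\end{itemize}

\begin{lemma}[Changing the drift]\label{lem:drift}
Let $(\P,\beta)\in\Pc$, let $(Y,Z)$ be predictable, and let $\varepsilon>0$. There is $(\P',\beta')\in\Pc$, with $\P'$ equivalent to $\P$ and $a(\beta')=a(\beta)$, such that
\[
f(Y,Z,\beta')\ge\max\big\{f(Y,Z,\beta),F(Y,Z)-\varepsilon\big\},\quad\drm t\otimes\P\text{\rm--a.e.}
\]
For $1\le q<p$, the $\LL^q$-norm under either law is at most $C(p,q,\kappa,T)$ times the $\LL^p$-norm under the other.
\end{lemma}

\begin{proof}
By the definition of $F$, the two pointwise requirements on $\beta'$ can be met at $\drm t\otimes\P$--a.e.\ point. Choose $\beta'$ by applying (S) to the predictable $\sigma$-field, and reset it to $\beta$ wherever a requirement fails. Let $\theta\coloneqq a(\beta)^{+}(\mu(\beta')-\mu(\beta))$, where $a^+$ is the pseudo-inverse. Since $\mu=\sigma\lambda$, the matrices $\sigma$ and $a$ have the same range, and $\sigma^\top a^+\sigma$ is an orthogonal projection, we have $a(\beta)\theta=\mu(\beta')-\mu(\beta)$ and $\theta^\top a(\beta)\theta\le4\kappa^2$.

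By Girsanov's theorem, the density $\mathcal{E}(\int_0^\cdot\theta\cdot\drm M^\beta)_T$ turns a solution of $\beta$ into a solution of $\beta'$, and $\mathcal{E}(-\int_0^\cdot\theta\cdot\drm M^{\beta'})_T$ gives the inverse map. The image $\P'$ of $\P$ therefore satisfies $(\P',\beta')\in\Pc$, under \ref{P1} and under \ref{P2}. Finally, $\E^\P[(\drm\P'/\drm\P)^m]\le\exp(2\kappa^2T|m(m-1)|)$ for all $m\in\R$, and H\"older's inequality gives the last claim.
\end{proof}

Taking $(Y,Z)=(0,0)$ and $\varepsilon=1$ gives $-c(\beta)\le F(0,0)\le1-c(\beta')$. Hence, for $p$ as in \eqref{eq:int} and $1\le q<p$,
\begin{equation}\label{eq:Phi}
\sup_{(\P,\beta)\in\Pc}\E^\P[\Phi^q]<\infty,\quad\text{where }\Phi\coloneqq\int_0^T|F_t(0,0)|\drm t.
\end{equation}

The last tool is pasting. A law $\Q$ \textit{solves $\beta$ from $(r,\omega)$} if, under $\Q$, $X=\omega$ on $[0,r]$ and $M^\beta-M^\beta_r$ is a martingale on $[r,T]$ with bracket $\int_r^\cdot a_s(\beta_s)\drm s$. A stopping time $\tau$ is \textit{simple} if it takes finitely many values, all in $\T\cup\{\infty\}$. For such $\tau$, let $\beta\otimes_\tau\beta'$ be the control equal to $\beta$ up to $\tau$ and to $\beta'$ afterwards. Given $\Fc_r$-measurable kernels $\omega\mapsto\Q_{r,\omega}$, put
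\[
\P\otimes_\tau\Q\coloneqq\P[\,\cdot\cap\{\tau=\infty\}]+\sum_{r\in\T}\int_{\{\tau=r\}}\Q_{r,\omega}[\,\cdot\,]\,\P(\drm\omega).
\]
We recall two facts from Stroock and Varadhan (1979) \cite[Theorems 1.2.10 and 6.1.2]{SV}. Suppose that $\P$ solves $\beta$.
\begin{itemize}[itemsep=0pt]
\item[(SV1)] For each $r\in\T$, the law $\P_{r,\omega}$ solves $\beta$ from $(r,\omega)$ for all $\omega$ in a $\P$-full set of $\Fc_r$.
\item[(SV2)] If $\Q_{r,\omega}$ solves $\beta'$ from $(r,\omega)$ whenever $\tau(\omega)=r$, then $\P\otimes_\tau\Q$ solves $\beta\otimes_\tau\beta'$.
\end{itemize}

\begin{lemma}[Switching to a given response]\label{lem:paste}
Let $(\P^\star,\beta^\star)\in\Pc$. The $\P^\star$-full sets $G_r\in\Fc_r$ in {\rm(SV1)} can be chosen as follows. If $(\P,\beta)\in\Pc$, and $\tau$ is simple with $\{\tau=r\}\subset G_r$ for all $r\in\T$, then, possibly after setting $\tau=\infty$ on a $\P$-null set, $(\P\otimes_\tau\P^\star,\beta\otimes_\tau\beta^\star)\in\Pc$.
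\end{lemma}

Under \ref{P1}, this is just (SV2). Under \ref{P2}, one must also check that the pasted control has no other solution, which is done in Appendix \ref{sec:app}.

\subsection{Proof of Theorem \ref{thm:main}}\label{ss:proof}

Fix $\xi$, $\Sigma$, $(\P^\star,\beta^\star)$ and $y_0$ as in the theorem, an exponent $p$ as in \eqref{eq:int}, and $q\in(1,p)$. Write $\E^\star$, $M$ and $\Kc$ for $\E^{\P^\star}$, $M^{\beta^\star}$ and $\Kc^{\beta^\star}$, and set\footnote{If $\xi$ is not Borel, see Remark \ref{rk:conventions}, we replace $|U(\xi)|$ in this formula by $0$ on a Borel $\P^\star$-null set off which it is Borel. This only decreases $\eta$, and changes nothing under $\P^\star$.}
\[
\eta_t\coloneqq|U(\xi)|+\int_t^T|c_s(\beta_s^\star)|\drm s.
\]

\subsubsection{The contract under the optimal response}

\begin{proposition}\label{prop:rep}
There are predictable processes $Y$ and $Z$ such that, under $\P^\star$, $\int_0^T|Z_t|^2_t\drm t<\infty$,
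\begin{equation}\label{eq:Y}
Y_t=y_0-\int_0^tF_s(Y_s,Z_s)\drm s+\int_0^tZ_s\cdot\drm X_s,\quad t\in[0,T],
\end{equation}
$Y_T=U(\xi)$, and $|Y_t|\le\mathrm{e}^{\kappa T}\E^\star[\eta_t|\Fc_t]$ for each $t$. Moreover, $F(Y,Z)=f(Y,Z,\beta^\star)$, $\drm t\otimes\P^\star${\rm--a.e.}
\end{proposition}

\begin{proof}
\textit{Step 1: reweighting.} The agent's payoff $\zeta\coloneqq\Kc_TU(\xi)-\int_0^T\Kc_tc_t(\beta^\star_t)\drm t$ lies in $\LL^p(\P^\star)$ and has mean $y_0$. We claim that $\zeta-y_0$ belongs to the closure in $\LL^1(\P^\star)$ of the space of integrals $\int_0^TH\cdot\drm M$ with $H$ elementary.

If not, the Hahn--Banach theorem gives a bounded $h$, orthogonal to all these integrals, with $\E^\star[h(\zeta-y_0)]>0$. The integrals and $\zeta-y_0$ are centred, so we may centre and rescale $h$ to have $\E^\star[h]=0$ and $|h|\le1/2$. The law $\Q\coloneqq(1+h)\P^\star$ is equivalent to $\P^\star$, so $M$ has the same quadratic variation under it. The elementary integrals have mean zero under $\Q$, so $M$ is a $\Q$-martingale. Thus $\Q$ solves $\beta^\star$, and $(\Q,\beta^\star)\in\Pc^\circ(\Sigma)$; under \ref{P2}, this is because $\Q$ must then be $\P^\star$. But $\JA(\xi,\Q,\beta^\star)=y_0+\E^\star[h\zeta]>y_0$, which contradicts optimality.

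\medskip
\textit{Step 2: construction of $(Y,Z)$.} Take elementary $H^i$ with $\int_0^TH^i\cdot\drm M\to\zeta-y_0$ in $\LL^1(\P^\star)$. By Doob's weak inequality, the continuous martingales $\int_0^\cdot H^i\cdot\drm M$ are Cauchy for uniform convergence in probability. Continuous local martingales starting at $0$ tend to $0$ in this sense if and only if their brackets tend to $0$ in probability \cite[Proposition 17.6]{Kal}. So there is a predictable $H$ with $\int_0^T|H^i_t-H_t|_t^2\drm t\to0$ in probability, and
\[
\E^\star[\zeta|\Fc_t]=y_0+\int_0^tH_s\cdot\drm M_s.
\]
Define
\[
Z_t\coloneqq\Kc_t^{-1}H_t,\qquad Y_t\coloneqq\Kc_t^{-1}\Big(y_0+\int_0^tH_s\cdot\drm M_s+\int_0^t\Kc_sc_s(\beta_s^\star)\drm s\Big).
\]
By the Doob and BDG inequalities, $(\int_0^T|Z_t|_t^2\drm t)^{1/2}\in\LL^p(\P^\star)$. Since $\Kc_tY_t=\E^\star[\Kc_TU(\xi)-\int_t^T\Kc_sc_s(\beta^\star_s)\drm s|\Fc_t]$, we have $Y_T=U(\xi)$ and the stated bound on $Y$. The product rule gives $\drm Y_t=-f_t(Y_t,Z_t,\beta^\star_t)\drm t+Z_t\cdot\drm X_t$.

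\medskip
\textit{Step 3: changing the drift.} Given $\varepsilon>0$, apply Lemma \ref{lem:drift} to $(\P^\star,\beta^\star)$ and $(Y,Z)$. The resulting pair $(\P',\beta')$ belongs to $\Pc^\circ(\Sigma)$, and $(\int_0^T|Z_t|_t^2\drm t)^{1/2}\in\LL^1(\P')$. Optimality and \eqref{eq:ito} give
\[
0\ge\JA(\xi,\P',\beta')-y_0=\E^{\P'}\bigg[\int_0^T\Kc_t^{\beta'}\big(f_t(Y_t,Z_t,\beta'_t)-f_t(Y_t,Z_t,\beta^\star_t)\big)\drm t\bigg].
\]
The integrand is non-negative, so it vanishes. Hence $F(Y,Z)\ge f(Y,Z,\beta^\star)=f(Y,Z,\beta')\ge F(Y,Z)-\varepsilon$, $\drm t\otimes\P^\star$--a.e. Letting $\varepsilon\downarrow0$ proves the last assertion, and with it \eqref{eq:Y}.
\end{proof}

\subsubsection{The contract under the other responses}

\begin{proposition}\label{prop:stop}
The process $Z$ can be modified on a $\P^\star$-null set so that $\|Z\|_{\HH^q}<\infty$, and so that a single predictable process is a version of $\int_0^\cdot Z\cdot\drm X$ under every response.
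\end{proposition}

\begin{proof}
Throughout, $(\P,\beta)\in\Pc$ is arbitrary, and $C$ denotes constants which do not depend on it.

\medskip
\textit{Step 1: a bound for $Y$ with uniform moments.} For $r\in\T$ and $G_r$ as in Lemma \ref{lem:paste}, put
\[
m_r(\omega)\coloneqq\one_{G_r}(\omega)\,\E^{\P^\star_{r,\omega}}[\eta_r].
\]
This is a version of $\E^\star[\eta_r|\Fc_r]$ defined on every path. Given $\ell>0$ and a finite subset of $\T$, let $\tau$ be the first $r$ in this subset with $m_r>\ell$, and $\tau=\infty$ if there is none. By Lemma \ref{lem:paste}, the agent may follow $(\P,\beta)$ until $\tau$ and $(\P^\star,\beta^\star)$ afterwards. Jensen's inequality, and \eqref{eq:int} for that response, give
\[
\ell^p\,\P[\tau<\infty]\le\E^\P\big[m_\tau^p\one_{\{\tau<\infty\}}\big]\le\E^{\P\otimes_\tau\P^\star}\big[\eta_\tau^p\one_{\{\tau<\infty\}}\big]\le C.
\]
Letting the subset increase to $\T$, we find $\P[\sup_rm_r>\ell]\le C\ell^{-p}$. As $q<p$, it follows that
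\begin{equation}\label{eq:Lambda}
\E^\P[\Lambda_T^q]\le C,\quad\text{where }\Lambda_t\coloneqq(2+\kappa T)\,\mathrm{e}^{\kappa T}\sup_{r\in\T,\,r\le t}m_r.
\end{equation}

\textit{Step 2: a pathwise integral.} By density of elementary processes and the Borel--Cantelli lemma, there are elementary $Z^i$ such that
\[
D_t\coloneqq\int_0^t\Big(|Z_s|_s^2+\sum_{i\ge1}4^i|Z_s-Z^i_s|_s^2\Big)\drm s
\]
satisfies $D_T<\infty$, $\P^\star$--a.s. The integrals $\int_0^tZ^i\cdot\drm X$ are finite sums, so $I_t\coloneqq\limsup_i\int_0^tZ^i\cdot\drm X$ is defined on every path and is predictable. Let $s_j\coloneqq\inf\{t:D_t>j\}\wedge T$. As $D$ is left-continuous, $D_{s_j}\le j$, and Doob's inequality and \eqref{eq:lip} give
\[
\E^\P\bigg[\sup_{t\le s_j}\Big|\int_0^t(Z-Z^i)\cdot\drm X\Big|^2\bigg]\le Cj4^{-i}.
\]
This is summable in $i$. Therefore $I=\int_0^\cdot Z\cdot\drm X$ on each $[0,s_j]$, $\P$--a.s.

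\medskip
\textit{Step 3: stopping.} Let $N_t\coloneqq I_t-\int_0^tF_s(0,Z_s)\drm s$, with $N_t\coloneqq0$ where this is infinite or undefined, and let
\[
\rho\coloneqq\inf\big\{r\in\T:D_r=\infty\text{ or }|N_r|>\Lambda_r\big\}\wedge T.
\]
Under $\P^\star$, \eqref{eq:Y} reads $N_r=Y_r-y_0+\int_0^r(F_s(Y_s,Z_s)-F_s(0,Z_s))\drm s$. Since $Y$ is continuous and $|Y_r|\le\mathrm{e}^{\kappa T}m_r$ on $\T$, we get $|N_r|\le(2+\kappa T)\sup_{s\le r}|Y_s|\le\Lambda_r$. Hence $\rho=T$, $\P^\star$--a.s. Moreover $\{\rho<t\}\in\Fc_t$, so $Z\one_{[0,\rho]}$ is predictable. We show that it is the required modification.

\medskip
\textit{Step 4: the estimate.} Let $\rho_j\coloneqq\rho\wedge s_j$ and $A_j\coloneqq(\int_0^{\rho_j}|Z_t|_t^2\drm t)^{1/2}\le\sqrt{j}$. As $D$ is finite on $[0,\rho)$, we have $\rho_j\uparrow\rho$. Under $\P$ and on $[0,\rho_j]$, the process $N$ starts from $0$ and is continuous, with
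\[
\drm N_t=Z_t\cdot\drm M_t^\beta+\big(\mu_t(\beta_t)\cdot Z_t-F_t(0,Z_t)\big)\drm t,
\]
and $|N|\le\Lambda_T$ there by the definition of $\rho$. It\^o's formula for $N^2$ and \eqref{eq:lip} give
\[
A_j^2\le\Lambda_T^2+2\Lambda_T\big(\Phi+2\kappa\sqrt{T}A_j\big)+2\Big|\int_0^{\rho_j}N_tZ_t\cdot\drm M^\beta_t\Big|.
\]
Raise this to the power $q/2$, and apply the BDG and Young inequalities. With constants independent of $j$,
\[
\E^\P[A_j^q]\le C\,\E^\P\big[\Lambda_T^q+(\Lambda_T\Phi)^{q/2}+(\Lambda_TA_j)^{q/2}\big]\le C\,\E^\P\big[\Lambda_T^q+\Phi^q\big]+\tfrac12\E^\P[A_j^q].
\]
Since $A_j$ is bounded, \eqref{eq:Phi} and \eqref{eq:Lambda} give $\E^\P[A_j^q]\le C$. By monotone convergence, $\|Z\one_{[0,\rho]}\|_{\HH^q}<\infty$.

Finally, under $\P$ the integral $\int_0^\cdot Z\one_{[0,\rho]}\cdot\drm X$ is continuous, equal to $I$ on $[0,\rho)$, and constant after $\rho$. The predictable process $t\mapsto\limsup_iI_{(t\wedge\rho-1/i)^+}$, which does not depend on $\P$, is thus a version of it.
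\end{proof}

\subsubsection{Conclusion}

\textit{Step 1: verification.} By \eqref{eq:min}, $\psi\ge F\ge f$ along every response. So \eqref{eq:ito} shows that a $\psi$-contract gives the agent at most its initial value, with equality for any response as in Definition \ref{def:V}$(ii)$. Such a response is therefore optimal in $\Pc$, and $\Vpsi\le\VP$. A response $(\P,\beta)$ which is optimal in $\Pc$ is also optimal in the subset $\Pc^\circ(a(\beta))$, so $\VP\le\Vcv$.

\medskip
\textit{Step 2: choice of $\Gamma$.} Take $Z$ from Proposition \ref{prop:stop}. With the common version of $\int_0^\cdot Z\cdot\drm X$, equation \eqref{eq:Y} is a Lipschitz ordinary differential equation on almost every path, under every response. Picard iteration, with undefined terms set to $0$, yields a predictable solution common to all responses. By uniqueness, it coincides with $Y$ under $\P^\star$, and we still call it $Y$. Gronwall's lemma, the BDG inequality, \eqref{eq:lip} and \eqref{eq:Phi} give $\|Y\|_{\DD^q}<\infty$.

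By \eqref{eq:min} and (S), there is a predictable $\Gamma$ with
\begin{equation}\label{eq:Gamma}
\psi(Y,Z,\Gamma,\widehat\sigma^2)=F(Y,Z),\quad\drm t\otimes\P^\star\text{--a.e.}
\end{equation}
Wherever this equality fails, replace $\Gamma$ by the first $\gamma_i$ such that $\psi(Y,Z,\gamma_i,\widehat\sigma^2)\le F(Y,Z)+1$, if there is one. Then $0\le\psi(Y,Z,\Gamma,\widehat\sigma^2)-F(Y,Z)\le1$ almost everywhere under every response, and so
\[
|\psi_t(0,Z_t,\Gamma_t,\widehat\sigma_t^2)|\le1+|F_t(0,0)|+\kappa|Z_t|_t+C|Y_t|.
\]
The time integral of the right-hand side has finite $\DD^q$-norm. Solving \eqref{eq:Ypsi} pathwise as above, we get a predictable $Y^\psi$ with $\|Y^\psi\|_{\DD^q}<\infty$. This proves Definition \ref{def:V}$(i)$.

\medskip
\textit{Step 3: comparison of the contracts.} By \eqref{eq:Y} and \eqref{eq:Gamma}, $Y$ solves \eqref{eq:Ypsi} under $\P^\star$, so $Y^\psi=Y$, $\P^\star$--a.s. By Proposition \ref{prop:rep} and \eqref{eq:Gamma}, Definition \ref{def:V}$(ii)$ then holds with $(\P^\star,\beta^\star)$, and $U^{-1}(Y_T^\psi)=\xi$, $\P^\star$--a.s. Together with Step 1, this proves the second assertion of the theorem. In particular, if $y_0\ge\RA$,
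\[
\JP(\xi,\P^\star,\beta^\star)=\JP\big(U^{-1}(Y^\psi_T),\P^\star,\beta^\star\big)\le\Vpsi.
\]
Taking the supremum over $\xi$, $\Sigma$ and $(\P^\star,\beta^\star)$ gives $\Vcv\le\Vpsi$. \qed

\begin{remark}\label{rk:selector}
The topology of $E$ and the continuity of $\psi$ served only to make $F_t(y,z)$ Borel and to select $\Gamma$. Suppose instead that the minimum in \eqref{eq:min} is attained by a measurable map $\gamma^\star$, as is used in case $(b)$ of \cite{CHPT}. Then $E$ can be any measurable space: define $F_t(y,z)$ as the value of $\psi$ at $\gamma^\star_t(y,z,\widehat\sigma_t^2)$, and take $\Gamma\coloneqq\gamma^\star(Y,Z,\widehat\sigma^2)$.
\end{remark}

\begin{remark}
The 2BSDE describes the agent's value under every law, even for contracts with no optimal response. Our argument gives no such description. The theorem does not call for one, since the principal's three values involve only optimal responses.
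\end{remark}

\section{Specific examples of contracts}\label{sec:examples}

We end with three choices of $\psi$ from \cite[Section 4]{CHPT}. In each, we assume as is done there that the formula, given for $S\in\mathbf{\Sigma}_t(x)$, is the restriction of an element of $\Oc$.

\medskip
\textit{Contracts with no second parameter.} Let $E$ be a point and $\psi=F$. Theorem \ref{thm:main} shows that the contracts \eqref{eq:Y} suffice, with or without weak uniqueness. In \cite[Section 4.1]{CHPT}, the question is raised whether an orthogonal martingale must be added to the contract when uniqueness fails. In the framework of Section \ref{sec:model} it need not, because by Proposition \ref{prop:rep} this martingale vanishes under an optimal response. We make no claim for controls adapted to a filtration larger than that of $X$.

\medskip
\textit{The contracts of \cite{CPT}.} Let $E$ be the space of symmetric matrices, and
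\[
\psi_t(x,y,z,\gamma,S)=\sup_{b\in B}\Big\{f_t(x,y,z,b)+\tfrac12\mathrm{Tr}\big[\gamma\big(a_t(x,b)-S\big)\big]\Big\}.
\]
This function dominates $F$, and is continuous in $\gamma$ because $a$ is bounded. The duality assumption \cite[Assumption 2.3]{CHPT} gives \eqref{eq:min}, so the theorem applies under that assumption, with no coercivity in $\gamma$ to check.

\medskip
\textit{Forcing contracts.} With the same $E$, let $\psi=F+\|S-\gamma\|^2-\mathrm{dist}(\gamma,\mathbf{\Sigma}_t(x))^2$. This function is continuous in $\gamma$, dominates $F$, and equals $F$ at $\gamma=S$. The theorem therefore applies without any duality assumption.

\appendix
\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:paste} under {\rm\ref{P2}}]
Fix $r\in\T$. Consider the pairs $(\omega,\Q)$ such that $\Q$ solves $\beta^\star$ from $(r,\omega)$ and $\Q\ne\P^\star_{r,\omega}$. They form a measurable set for the product of $\Fc_r$ with the Borel $\sigma$-field of the space of laws, since the martingale problem amounts to countably many identities $\E^\Q[g]=0$ with $g$ bounded and Borel. Let $\omega\mapsto\Q_{r,\omega}$ be given by (S), and paste $\P^\star$ with it at time $r$, on the event where $(\omega,\Q_{r,\omega})$ lies in this set. By (SV2), the result solves $\beta^\star$, so it equals $\P^\star$. That event is then $\P^\star$-null, by uniqueness of conditional laws. We may thus shrink $G_r$ so that, for $\omega\in G_r$, the law $\P^\star_{r,\omega}$ is the only one solving $\beta^\star$ from $(r,\omega)$.

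\medskip
Now take $(\P,\beta)$ and $\tau$ as in the statement. By (SV1), after removing from each $\{\tau=r\}$ a $\P$-null set of $\Fc_r$, we may assume that $\P_{r,\omega}$ solves $\beta$ from $(r,\omega)$ whenever $\tau(\omega)=r$. By (SV2), $\P\otimes_\tau\P^\star$ solves $\beta\otimes_\tau\beta^\star$. Let $\Q$ be any solution of this control. By (SV2) again, $\Q\otimes_\tau\P$ solves $\beta$, hence equals $\P$, and so $\Q=\P$ on $\Fc_\tau$. By (SV1), for $\Q$--a.e.\ $\omega\in\{\tau=r\}$, the law $\Q_{r,\omega}$ solves $\beta^\star$ from $(r,\omega)$, hence equals $\P^\star_{r,\omega}$. Therefore $\Q=\P\otimes_\tau\P^\star$.
\end{proof}

\end{document}
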